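\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Wasserstein-Robust Policy Gradients without a Critic:\\ Dimension-Free Complexity under Stable Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
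We study the cost of computing the policy gradient of a Markov decision process on $\R^d$ with horizon $T$ whose transition laws lie in $2$-Wasserstein balls of radius $\eps$. Each worst-case transition depends on the next robust value function, which is usually tabulated or fitted by a critic. We show that this step can be avoided. We assume a differentiable simulator with bounded sensitivity to its initial state, smooth rewards, a reparametrized policy, and \emph{stable transport}: the robust value functions have Lipschitz gradients, and the dual multipliers exceed the convexity threshold of the transport problems by a margin of order $1/\eps$. When one-step rewards and nonlinearities are of order $1/T$, a recursive multilevel estimator attains root-mean-square error $\delta$ with $Te^{O(1+\eps T)}\delta^{-p}$ simulator calls and vector operations, for any $p>2$ and in every dimension. For contracting dynamics with rewards of order one, the cost is polynomial in $T$ at all radii below a constant. In both regimes we derive stable transport from explicit nondegeneracy conditions on the data. Two lower bounds complement these results. Under the same assumptions, a number of queries exponential in $\min(d,\eps T)$ can be necessary. If the multiplier may fall below the convexity threshold by any fixed fraction, a single stage can require a number of queries exponential in $d$.
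\end{abstract}

\section{Introduction}

Policy-gradient methods apply to large control problems because the gradient is an expectation along trajectories. It can be estimated by simulation, without representing any function on the state space. This advantage appears to be lost when the transition law is uncertain and the policy is evaluated against the worst law in a Wasserstein ball.

The difficulty is visible in the formulas of Hafsi, Mekkaoui, Pham and Yan \cite{HMPY}. When the relevant optimizers are unique and stable, they show that the robust gradient is an ordinary policy gradient under the worst-case dynamics. To draw one worst-case transition, however, one must find a dual multiplier and solve a transport problem, and both involve the robust value function of the next date. Their actor--critic method therefore fits this function and its parameter derivative at every date. They leave the analysis of the resulting errors open. Replacing the critics by simulation leads to $T$ nested layers of expectations and optimizations.

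We ask whether the robust gradient can nevertheless be computed by simulation alone, at a cost comparable to that of the nominal gradient. For smooth models, two quantities govern the answer. The position of the multiplier relative to the curvature of the value function decides whether the dimension matters. The product $\eps T$ of the radius and the horizon governs the remaining overhead.

\paragraph{Related work.}
Our approach draws on robust control and on nonlinear Monte Carlo methods. Dynamic programming for rectangular ambiguity goes back to \cite{Iyengar,NEG}, and general state spaces are treated in \cite{NSS}. For continuous states, \cite{KY} solves a penalized linear-quadratic problem, \cite{LHKL} develops stochastic first-order methods for robust policy evaluation, and \cite{HKSY} proves finite-sample bounds for a robust actor--critic method under coverage and regularity conditions. In one stage, Sinha, Namkoong and Duchi \cite{SND} observed that the transport problem is tractable when the multiplier dominates the curvature of the loss; see also \cite{BMZ}. Our stability assumption is the multistage form of their condition.

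On the Monte Carlo side, we use multilevel estimators \cite{Giles} with random levels \cite{RG}. Nested expectations of fixed depth can be estimated at essentially the Monte Carlo rate \cite{SW,SHK}. These results take the integrands as given, and they add one layer of recursion per stage. Stochastic approximation handles inner convex optimization, with an exponent of $1/\delta$ that grows with the number of stages \cite{LZ}. Multilevel Picard methods \cite{EHJK} and their variants avoid the curse of dimensionality for discounted problems with finitely many actions \cite{BJKK} and for semilinear heat equations with gradient-dependent nonlinearities \cite{RLP}. A Wasserstein adversary falls outside both settings, since it chooses a map of the noise subject to an $L^2$ constraint.

The closest technique is the multilevel Euler--Maruyama method of Jacot \cite{Jacot}. If approximating a drift to accuracy $\delta$ costs $\delta^{-p}$ with $p>2$, that method simulates a whole trajectory for the price of one drift evaluation. Lemma \ref{lem:path} is a version of this idea. In \cite{Jacot} the drift approximations are given. Here they are themselves computed from later trajectories, and the main step is to show that the cost of this recursion stays bounded over blocks of order $1/\eps$ stages.

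\begin{table}[h]
\centering\small
\caption{Position of the present results. The accuracy is $\delta$.}
\begin{tabular}{llll}
\toprule
\textbf{Work}&\textbf{Problem}&\textbf{Value function}&\textbf{Guarantee}\\
\midrule
\cite{SND}&Wasserstein penalty, one stage&not needed&stationarity\\
\cite{SHK}&nested expectations&simulated&$\delta^{-2}$ for fixed $T$\\
\cite{BJKK}&discounted, finite actions&simulated&polynomial in $1/\delta$\\
\cite{HMPY}&Wasserstein balls&table or critic&exact tabular scheme converges\\
\cite{HKSY}&Wasserstein and other balls&critic&error bounds under coverage\\
This paper&Wasserstein balls, stable transport&simulated&$Te^{O(1+\eps T)}\delta^{-p}$, lower bounds\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our main contributions.}
We work on $\R^d$ with the Wasserstein distance of order two. The upper bounds assume smooth data (Assumption \ref{as:data}) and stable transport (Assumption \ref{as:stable}). The dynamics may be nonlinear and the rewards need not be convex.

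\begin{enumerate}
\item \textbf{A dimension-free estimator.} For reparametrized policies and every $p>2$, we estimate the robust gradient at cost $Te^{O(1+\eps T)}\delta^{-p}$ in the scaling of an Euler scheme. For contracting dynamics, the cost is polynomial in $T$ at a small radius that does not depend on $T$ (Theorem \ref{thm:main}). Theorem \ref{thm:suff} derives stable transport from conditions on the data.

\item \textbf{Policy optimization.} The estimator can be made exactly unbiased, and it yields a $\delta$-stationary policy at cost of order $\delta^{-2-p}$ (Corollaries \ref{cor:unbiased} and \ref{cor:ascent}). For softmax and other density policies, under additional bounds on the value functions, we obtain the dimension-free cost $C^T\delta^{-p}$ (Proposition \ref{prop:score}).

\item \textbf{Optimality in radius and horizon.} Under the same assumptions, $e^{\Omega(\min(d,\eps T))}$ queries can be necessary to estimate the gradient or to find a near-optimal parameter (Theorem \ref{thm:lowT}). In high dimension, polynomial cost in $T$ is therefore achievable over the Euler-scaled class exactly when $\eps T=O(\log T)$.

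\item \textbf{Sharpness of the threshold.} If the multiplier may lie any fixed fraction below the convexity threshold, one stage can require $e^{\Omega(d)}$ queries, even when all optimizers are unique (Theorem \ref{thm:lowd}).
\end{enumerate}

\paragraph{Outline of the paper.}
Section \ref{sec:setting} states the model and the assumptions. Section \ref{sec:est} constructs and analyzes the estimator. Section \ref{sec:low} proves the lower bounds. The appendices recall two standard estimates and verify the stability assumption.

\section{Problem formulation}\label{sec:setting}

\subsection{Notations}

\begin{itemize}
\item We write $|\cdot|$ for the Euclidean and operator norms, $\|Y\|_2=(\E|Y|^2)^{1/2}$, and $\Lip$ for the Lipschitz constant.
\item We fix an exponent $p>2$ and a regularity constant $K\ge3$. The letters $C$ and $c$ denote positive numbers that depend only on $K$ and $p$ and may change from line to line. They never depend on the dimensions, the horizon, the radius or the accuracy.
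\end{itemize}

\subsection{Robust MDP setting}

The state space is $\R^d$, the horizon is $T$, and the radius is $\eps\in(0,1]$. The parameter set $\Theta\subset\R^{d_\theta}$ is compact and convex with nonempty interior. The policy is \emph{reparametrized}: the action is $\alpha_t(\theta,x,\eta)$, where the law of the noise $\eta$ is fixed. Deterministic and Gaussian policies have this form. The nominal kernel $\PP^0_t(x,a,\cdot)$ is the law of $F_t(x,a,\xi)$. The noises $\eta$ and $\xi$ take values in Polish spaces and are drawn independently at each date. Given a running reward $f$ and a terminal reward $g$, set
\[
\Phi_t(\theta,x,\eta,\xi)=F_t(x,\alpha_t(\theta,x,\eta),\xi),\qquad
r_t(\theta,x,\eta,y)=f(t,x,\alpha_t(\theta,x,\eta),y).
\]
Both maps are assumed measurable and square integrable in the noise. As in \cite{NSS,HMPY}, the robust value of the policy is given by $V_T^\theta=g$ and
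\begin{equation}\label{eq:dp}
\begin{gathered}
H_t^\theta(x,\eta,y)=r_t(\theta,x,\eta,y)+V_{t+1}^\theta(y),\\
G_t^\theta(x,\eta)=\inf_{\PP:\,W_2(\PP,\PP_t^0(x,a,\cdot))\le\eps}\int H_t^\theta(x,\eta,y)\,\PP(dy),\qquad
V_t^\theta(x)=\E_\eta\, G_t^\theta(x,\eta),
\end{gathered}
\end{equation}
where $a=\alpha_t(\theta,x,\eta)$. The objective is $J(\theta)=\E V_0^\theta(X_0)$ for an integrable initial state $X_0$. We denote by $J^0$ and $H^0_t$ the corresponding nominal quantities, obtained for $\eps=0$. Arguments are omitted when they are clear.

\begin{Assumption}\label{as:data}
There are $\tau\in[1,T]$ and $\gamma\ge1/e$ such that the following hold for all dates and all values of the noise.
\begin{itemize}
\item[(i)] The maps $\Phi_t$, $r_t$ and $g$ are continuously differentiable in $(\theta,x,y)$. Moreover $|D_x\Phi_t|\le\gamma$, and $\gamma^k\le Ke^{-k/\tau}$ for $0\le k\le T$.
\item[(ii)] We have $|D_\theta\Phi_t|\le K/\tau$ and $|\nabla r_t|\le K/\tau$. The maps $D\Phi_t$ and $\nabla r_t$ are $K/\tau$-Lipschitz.
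\item[(iii)] We have $|\nabla g|\le K$ and $\Lip(\nabla g)\le K$.
\end{itemize}
\end{Assumption}

\begin{Remark}
The number $\tau$ is the memory of the nominal system, and we write $N=T/\tau$. Two cases are of particular interest. An Euler scheme on a fixed time interval, with smooth drift, additive noise and running rewards of order $1/T$, has $\tau=T$ and $N=1$. In this scaling, radii of order $1/T$ produce a robust correction of order one \cite{BEK}. A contracting closed-loop system with rewards of order one has $\tau$ of order one and $N$ of order $T$.
\end{Remark}

Every law in the ball of \eqref{eq:dp} is the law of $\Phi_t+u$ for a random vector with $\E|u|^2\le\eps^2$, and the same $u$ is feasible from any other state. Hence $\Lip(V_t^\theta)\le\gamma\Lip(V_{t+1}^\theta)+C/\tau$. Since $\sum_{k\le T}\gamma^k\le2K\tau$, there is a constant $M\le C$ such that all the maps $V_t^\theta$ and $y\mapsto H_t^\theta(x,\eta,y)$ are $M$-Lipschitz.

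We charge one unit of cost for each of the following: drawing a noise, an initial state or a uniform variable; evaluating $\Phi_t$, $\nabla r_t$ or $\nabla g$; multiplying a vector by a transposed Jacobian of $\Phi_t$; and performing an arithmetic operation on scalars or on vectors of $\R^d$ or $\R^{d_\theta}$. The algorithms know $\eps$ and the constants in the assumptions.

\subsection{Stable transport}

The dual objective of the one-step problem \cite{BM} is the concave function
\begin{equation}\label{eq:dual}
D(\lambda)=\E_\xi\inf_{y}\big\{H_t^\theta(x,\eta,y)+\lambda|y-\Phi_t|^2\big\}-\lambda\eps^2,\qquad\lambda\ge0 .
\end{equation}
We only use weak duality, $D(\lambda)\le G_t^\theta(x,\eta)$, which follows by integrating against a coupling.

\begin{Assumption}[Stable transport]\label{as:stable}
There is $\kappa\ge0$ such that, for all $\theta$, $t$, $x$ and $\eta$:
\begin{itemize}
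\item[(i)] $V_t^\theta$ has a $K$-Lipschitz gradient, and $y\mapsto H_t^\theta(x,\eta,y)+\frac\kappa2|y|^2$ is convex;
\item[(ii)] $D$ has a maximizer $\lambda^*$ with $2\lambda^*\ge\kappa+1/(K\eps)$.
\end{itemize}
\end{Assumption}

The inner problem in \eqref{eq:dual} is convex when $2\lambda\ge\kappa$. The margin in (ii) has the natural order, because $2\eps\lambda^*$ is the $L^2$ norm of $\nabla_yH_t^\theta$ under the worst-case law; see Lemma \ref{lem:sel}.

To give sufficient conditions, we introduce the adjoint recursion. For states $x_t,\dots,x_{t'}$, noises $(\eta_s,\xi_s)$ and a terminal vector $P_{t'}$, it reads
\begin{equation}\label{eq:adj}
P_s=\nabla_xr_s+(D_x\Phi_s)^\top(\nabla_yr_s+P_{s+1}),\qquad s=t'-1,\dots,t,
\end{equation}
with $r_s$ evaluated at $(\theta,x_s,\eta_s,x_{s+1})$ and $\Phi_s$ at $(\theta,x_s,\eta_s,\xi_s)$. If $|P_{t'}|\le C$, then $|P_s|\le C$ for all $s$.

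\begin{Theorem}\label{thm:suff}
Let Assumption \ref{as:data} hold. There are $c,C>0$, depending only on $K$, such that Assumption \ref{as:stable} holds with $C$ in place of $K$ in each of the following cases.
\begin{itemize}
\item[(a)] We have $\eps\tau\le c$, and the nominal model satisfies $\E_\xi|\nabla_yH^0_t(x,\eta,\Phi_t)|^2\ge K^{-2}$ for all $\theta,t,x,\eta$.
\item[(b)] We have $\tau=T$ and $\Phi_t=x+B_t(\theta,x,\eta)+\sigma\xi$, where $\xi$ is standard Gaussian, $|B_t|\le K/T$, $|D_xB_t|\le K/T$ and $\eps+1/T\le\min(c,K\sigma^2)$. Moreover, the return is increasing in some direction: there is a unit vector $\mathbf e$ such that \eqref{eq:adj}, started from $P_T=\nabla g(x_T)$, gives $\langle\nabla_yr_t+P_{t+1},\mathbf e\rangle\ge1/K$ for all dates, parameters, states and noises.
\end{itemize}
\end{Theorem}
\begin{proof}
See Appendix \ref{app:suff}.
\end{proof}

Case (b) places no restriction on $\eps T$.

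\section{Estimation of the robust policy gradient}\label{sec:est}

Assumptions \ref{as:data} and \ref{as:stable} are in force in this section, except in Proposition \ref{prop:score}.

\subsection{Regularity of the selectors}

Fix $(t,\theta,x,\eta)$. We rescale the displacement by $y=\Phi_t+\eps v$ and the multiplier by $\mu=2\eps\lambda$. Set
\[
q(\xi,v)=\nabla_yH_t^\theta(x,\eta,\Phi_t+\eps v),\qquad \mu^*=2\eps\lambda^*,\qquad I=[\eps\kappa+1/K,\,M].
\]

\begin{Lemma}\label{lem:sel}
The following hold.
\begin{itemize}
\item[(i)] For $\mu\in I$, the map $v\mapsto\mu v+q(\xi,v)$ is $(1/K)$-strongly monotone and $C$-Lipschitz. Its zero $v^\mu(\xi)$ is bounded by $KM$ and is $C$-Lipschitz in $\mu$.
\item[(ii)] We have $\mu^*\in I$, and the law of $\Phi_t+\eps v^{\mu^*}$ attains the infimum in \eqref{eq:dp}. The function $\psi(\mu)=1-\E_\xi|v^\mu|^2$ satisfies, on $I$,
\[
(\mu-\mu^*)\psi(\mu)\ge c(\mu-\mu^*)^2,\qquad|\psi(\mu)|\le C|\mu-\mu^*|.
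\]
\item[(iii)] If a change of $(\theta,x)$ changes $q$ by at most $\Delta$, uniformly in $(\xi,v)$, then it changes $\mu^*$ and $v^{\mu^*}(\xi)$ by at most $C\Delta$.
\end{itemize}
The constants depend only on $M$, on the margin $1/K$, and on the Lipschitz constant of $q$ in $v$.
\end{Lemma}

\begin{proof}
(i) The map is the gradient of $\ell_\mu(v)=\eps^{-1}H_t^\theta(x,\eta,\Phi_t+\eps v)+\frac\mu2|v|^2$, which is $(\mu-\eps\kappa)$-strongly convex. The bound on $v^\mu$ follows from $\mu|v^\mu|=|q|\le M$. Since $\nabla\ell_\mu(v^{\mu'})=(\mu-\mu')v^{\mu'}$,
\begin{equation}\label{eq:two}
K^{-1}|v^\mu-v^{\mu'}|\le|\mu-\mu'|\,|v^{\mu'}|\le C|v^\mu-v^{\mu'}|.
\end{equation}

(ii) For $\mu>\eps\kappa$, the inner problem in \eqref{eq:dual} has the unique solution $\Phi_t+\eps v^\mu$, which is continuous in $\mu$. Thus $D'(\lambda)=-\eps^2\psi(\mu)$, and $\psi(\mu^*)=0$. In particular $\mu^*=\|q(\cdot,v^{\mu^*})\|_2\le M$. The law of $\Phi_t+\eps v^{\mu^*}$ lies in the ball and has value $D(\lambda^*)$, so it is optimal by weak duality. Adding the strong convexity inequalities for $\ell_\mu$ and $\ell_{\mu^*}$ at their minimizers gives
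\[
\tfrac12(\mu-\mu^*)\big(|v^{\mu^*}|^2-|v^\mu|^2\big)\ge K^{-1}|v^\mu-v^{\mu^*}|^2\ge c(\mu-\mu^*)^2|v^{\mu^*}|^2,
\]
where the second step uses \eqref{eq:two}. Taking expectations yields the first bound on $\psi$. The second follows from (i).

(iii) By strong monotonicity, each $v^\mu(\xi)$ changes by at most $K\Delta$. Hence $\psi$ changes by at most $C\Delta$ on $I$, and by (ii) its zero moves by at most $C\Delta$. Part (i) concludes the proof.
\end{proof}

We write $v_t(x,\eta,\xi)=v^{\mu^*}(\xi)$ for the optimal displacement, $\Psi_t=\Phi_t+\eps v_t$ for the worst-case transition, and $Z_t=\nabla_xV_t^\theta$. The \emph{worst-case chain} is $X_{t+1}=\Psi_t(X_t,\eta_t,\xi_t)$. The next result is the pathwise counterpart of the gradient recursion of \cite{HMPY}.

\begin{Proposition}\label{prop:grad}
The following hold.
\begin{itemize}
\item[(i)] The function $J$ is differentiable. With $r_t$ evaluated at the worst-case next state,
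\begin{align}
Z_t(x)&=\E\big[\nabla_xr_t+(D_x\Phi_t)^\top(\nabla_yr_t+Z_{t+1}(\Psi_t))\big],\label{eq:Z}\\
\nabla J(\theta)&=\sum_{t<T}\E\big[\nabla_\theta r_t+(D_\theta\Phi_t)^\top(\nabla_yr_t+Z_{t+1}(X_{t+1}))\big].\label{eq:J}
\end{align}
\item[(ii)] The maps $x\mapsto\Psi_t$ are $\Lambda$-Lipschitz, where $\Lambda=\gamma e^{C_1\eps}$ and $C_1\le C$.
\item[(iii)] With $\bar\Lambda_\ell=\max_{0\le k\le\ell}\Lambda^k$, we have $\Lip(\nabla J)\le C\bar\Lambda_TN^2(1+\eps T\bar\Lambda_T)$.
\end{itemize}
\end{Proposition}

\begin{proof}
(i) Write $z=(\theta,x)$, and suppose by backward induction that $V_{t+1}$ has a bounded Lipschitz gradient in $z$. For a bounded map $v(\eta,\xi)$, let $\mathcal L(z,v)=\E H_t^\theta(x,\eta,\Phi_t+\eps v)$. Then $\nabla_z\mathcal L$ is bounded, and it is Lipschitz in $z$ and in $v$ for the uniform norm. By Lemma \ref{lem:sel}(iii), the optimal displacement $v_z$ is Lipschitz in $z$. It is feasible at every $z'$, so
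\[
\mathcal L(z',v_{z'})-\mathcal L(z,v_{z'})\le V_t(z')-V_t(z)\le\mathcal L(z',v_z)-\mathcal L(z,v_z).
\]
Hence $\nabla V_t(z)=\nabla_z\mathcal L(z,v_z)$, which is bounded and Lipschitz. Its $x$-component is \eqref{eq:Z}. Its $\theta$-component is
\[
\nabla_\theta V_t=\E\big[\nabla_\theta r_t+(D_\theta\Phi_t)^\top(\nabla_yr_t+Z_{t+1}(\Psi_t))+\nabla_\theta V_{t+1}(\Psi_t)\big],
\]
and iteration gives \eqref{eq:J}.

(ii) Replacing $x$ by $x'$ changes $q$ by at most $C|x-x'|$. Thus $\Lip(\Psi_t)\le\gamma+C\eps\le\gamma e^{C_1\eps}$, because $\gamma\ge1/e$.

(iii) Let $\vartheta=|\theta-\theta'|$ and $\Delta_t=\sup_x|Z_t^\theta-Z_t^{\theta'}|$. At a fixed state, Lemma \ref{lem:sel}(iii) gives $|\Psi_t^\theta-\Psi_t^{\theta'}|\le C(\vartheta/\tau+\eps\Delta_{t+1})$. Then \eqref{eq:Z} gives $\Delta_t\le(\gamma+C\eps)\Delta_{t+1}+C\vartheta/\tau$. After enlarging $C_1$, we obtain $\Delta_t\le C\bar\Lambda_TN\vartheta$. The two worst-case chains driven by the same noise therefore differ by at most $C\bar\Lambda_TN(1+\eps T\bar\Lambda_T)\vartheta$. The $t$-th summand of \eqref{eq:J} changes by at most $C/\tau$ times the sum of this quantity, $\vartheta$ and $\Delta_{t+1}$.
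\end{proof}

\subsection{A calculus of estimators}

We fix $\theta$ from now on. We measure the difficulty of evaluating a function by a single number, in the spirit of \cite{Jacot}.

\begin{Definition}
Let $\varphi$ be a vector-valued function bounded by a known number $M_\varphi\in[1,C]$. We say that $\varphi$ has \emph{weight} $A$ if there is a randomized procedure which, for every input $z$ and every $\delta\in(0,M_\varphi)$, returns $\hat\varphi$ with $\|\hat\varphi-\varphi(z)\|_2\le\delta$ at expected cost at most $A\delta^{-p}$.
\end{Definition}

Each call uses fresh randomness and costs at least one unit, so $A\ge1$. For $\delta\ge M_\varphi$ we use the estimate $0$ and make no call. A bounded function that can be evaluated exactly at cost $\ell$ has weight $C\ell$.

The first lemma separates bias from variance by a random choice of level \cite{RG}.

\begin{Lemma}\label{lem:thin}
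Let $\varphi$ have weight $A$, and let $0<b\le s$. For every input $z$, one can compute $\tilde\varphi$ with
\[
|\E\tilde\varphi-\varphi(z)|\le b,\qquad\|\tilde\varphi-\varphi(z)\|_2\le Cs,
\]
at expected cost at most $C+CAs^{-2}b^{2-p}$.
\end{Lemma}

\begin{proof}
Let $\delta_j=2^{-j}s$, and let $m\ge0$ be the first index with $\delta_m\le b$. Put $\beta=(p-2)/2$ and $\rho_j=\min\{1,4^{-j}2^{\beta(m-j)}\}$. This sequence is nonincreasing and $\rho_0=1$. Let $\hat\varphi_j$ be an estimate with accuracy $\delta_j$, let $U$ be an independent uniform variable on $[0,1]$, and set
\[
\tilde\varphi=\hat\varphi_0+\sum_{j=1}^m\frac{\mathbf 1_{\{U\le\rho_j\}}}{\rho_j}(\hat\varphi_j-\hat\varphi_{j-1}).
\]
Then $\E\tilde\varphi=\E\hat\varphi_m$, which gives the bias bound. By Minkowski's inequality,
\[
\|\tilde\varphi-\varphi(z)\|_2\le s+\sum_{j=1}^m\frac{3\delta_j}{\sqrt{\rho_j}}\le s+3s\sum_{j=1}^m\big(2^{-j}+2^{-\beta(m-j)/2}\big)\le Cs.
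\]
Level $j$ is computed only if $U\le\rho_j$ and $\delta_j<M_\varphi$. The expected cost is thus at most
\[
C+CA\sum_{j=0}^m\rho_j\delta_j^{-p}\le C+CAs^{-p}2^{\beta m}\sum_{j=0}^m2^{\beta j}\le C+CAs^{-p}2^{(p-2)m}.
\]
Finally, $2^m\le2s/b$.
\end{proof}

\begin{Lemma}\label{lem:calc}
Let $\varphi(z,w)$ have weight $A$, and let $\mathcal D$ be a closed ball of radius at most $C$.
\begin{itemize}
\item[(i)] \emph{Composition.} If $\varphi$ is $C$-Lipschitz in $w\in\mathcal D$ and $z\mapsto w(z)\in\mathcal D$ has weight $A'$, then $\varphi(z,w(z))$ has weight $C(A+A')$.
\item[(ii)] \emph{Averaging.} If a random variable $W$, whose law may depend on $z$, can be drawn at cost $\ell$, then $\E\varphi(z,W)$ has weight $C(A+\ell)$.
\item[(iii)] \emph{Root finding.} Suppose that $w^*(z)\in\mathcal D$ is bounded by $C$ and that, for all $w\in\mathcal D$,
\[
\langle\varphi(z,w),w-w^*(z)\rangle\ge c|w-w^*(z)|^2,\qquad|\varphi(z,w)|\le C|w-w^*(z)|.
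\]
Then $w^*$ has weight $CA$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Estimate $w(z)$ with accuracy $c\delta$, project on $\mathcal D$, and estimate $\varphi$ there with accuracy $\delta/2$.

(ii) Draw $n=\lceil C\delta^{-2}\rceil$ independent copies of $W$. Apply Lemma \ref{lem:thin} to each, with $b=\delta/2$ and $s=M_\varphi$, and average. The mean square error is at most $\delta^2/4+C/n\le\delta^2$. The cost is at most $n(C\ell+CA\delta^{2-p})\le C(A+\ell)\delta^{-p}$.

(iii) With the step size $h=c/C^2$, the map $w\mapsto\Pi_{\mathcal D}(w-h\varphi(z,w))$ reduces the distance to $w^*$ by a constant factor $\varrho_0<1$, where $\Pi_{\mathcal D}$ is the projection. Let $\varrho=(1+\varrho_0)/2$, and evaluate $\varphi$ with accuracy $\varrho^k$ at iteration $k$. Then
\[
\|w_{k+1}-w^*\|_2\le\varrho_0\|w_k-w^*\|_2+h\varrho^k,
\]
so $\|w_k-w^*\|_2\le C\varrho^k$. Stop as soon as this bound is at most $\delta$. The costs $CA\varrho^{-kp}$ form a geometric series with sum at most $CA\delta^{-p}$.
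\end{proof}

\begin{Lemma}\label{lem:one}
If $Z_{t+1}$ has weight $A$, then $v_t$ and $Z_t$ have weight $CA$.
\end{Lemma}

\begin{proof}
We apply Lemma \ref{lem:calc} a fixed number of times, with hypotheses provided by Lemma \ref{lem:sel}. The function $\mu v+q$ of $(x,\eta,\xi,\mu,v)$, with $\mu\in I$ and $|v|\le KM$, has weight $CA$. Root finding gives weight $CA$ for $v^\mu$. Composition and averaging over $\xi$ give it for $\psi$. Root finding on $I$ gives it for $\mu^*(x,\eta)$, and composition gives it for $v_t=v^{\mu^*}$. The integrand of \eqref{eq:Z} is a $C$-Lipschitz function of $v_t$ of weight $CA$, so a last composition and averaging treat $Z_t$.
\end{proof}

Iterating Lemma \ref{lem:one} already gives the dimension-free weight $C^T$. We next show that the constant factor need only be paid once per block of stages.

\subsection{Simulation of the worst-case chain}

\begin{Lemma}\label{lem:path}
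Suppose that $v_t,\dots,v_{t+\ell-1}$ have weight $A$. Fix $n\ge1$, $b>0$, a state $x$ and noise values. Let $X_t=x,\dots,X_{t+\ell}$ be the worst-case chain driven by these values. One can compute $\hat X_t=x,\dots,\hat X_{t+\ell}$ with
\[
\|\hat X_{t+k}-X_{t+k}\|_2\le C\bar\Lambda_\ell\,\eps nb\,e^{k/(2n)},\qquad0\le k\le\ell,
\]
at expected cost at most $C\ell+CAb^{-p}$.
\end{Lemma}

\begin{proof}
Let $b_k=be^{k/(2n)}$. Given $\hat X_{t+k}$, apply Lemma \ref{lem:thin} to $v_{t+k}$ at this state, with parameters $b_k$ and $s_k=\sqrt n\,b_k$. Call the result $\tilde v_k$, and set $\hat X_{t+k+1}=\Phi_{t+k}(\hat X_{t+k})+\eps\tilde v_k$. The expected cost is at most
\[
C\ell+\frac{CA}{n}\sum_{k\ge0}b_k^{-p}\le C\ell+CAb^{-p}.
\]
Put $E_k=\|\hat X_{t+k}-X_{t+k}\|_2$. The error at the next date is the sum of three terms: the difference $\Psi_{t+k}(\hat X_{t+k})-\Psi_{t+k}(X_{t+k})$, a conditional bias of norm at most $\eps b_k$, and a conditionally centered term with second moment at most $C\eps^2nb_k^2$. Therefore
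\[
E_{k+1}^2\le(\Lambda E_k+\eps b_k)^2+C\eps^2nb_k^2\le e^{1/(2n)}\Lambda^2E_k^2+C\eps^2nb_k^2 .
\]
Since $E_0=0$, iteration gives
\[
E_k^2\le C\bar\Lambda_\ell^2\eps^2nb^2e^{k/n}\sum_{j<k}e^{-(k-j)/(2n)}\le C\bar\Lambda_\ell^2\eps^2n^2b^2e^{k/n}.\qedhere
\]
\end{proof}

\begin{Proposition}\label{prop:block}
Let $t<t'\le T$, $\ell=t'-t$ and $n=\min(\ell,\tau)$, and assume $C_1\eps n\le1$. If $Z_s$ has weight $A_s$ for $t<s\le t'$, then $Z_t$ has weight
\begin{equation}\label{eq:rec}
A_t=C_2\Big(\ell+A_{t'}+(\eps n)^p\max_{t<s\le t'}A_s\Big),\qquad\text{where }1\le C_2\le C.
\end{equation}
\end{Proposition}

\begin{proof}
Run \eqref{eq:adj} along the worst-case chain started from $X_t=x$, with $P_{t'}=Z_{t'}(X_{t'})$. By \eqref{eq:Z} and the Markov property, $Z_t(x)=\E P_t$. All the $P_s$ are bounded by $C$. By Lemma \ref{lem:calc}(ii), it suffices to bound the weight of $P_t$ as a function of $x$ and the noise.

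Compute $\hat X$ by Lemma \ref{lem:path}. Estimate $Z_{t'}(\hat X_{t'})$ with accuracy $\delta'$, and run \eqref{eq:adj} along $\hat X$ from this estimate to obtain $\hat P$. Assumption \ref{as:data} and the bound on $P_{s+1}$ give
\[
|\hat P_s-P_s|\le\gamma|\hat P_{s+1}-P_{s+1}|+\frac C\tau\big(|\hat X_s-X_s|+|\hat X_{s+1}-X_{s+1}|\big).
\]
Since $Z_{t'}$ is $K$-Lipschitz, it follows, with $E_k$ as above, that
\[
\|\hat P_t-P_t\|_2\le C\Big(\delta'+e^{-\ell/\tau}E_\ell+\frac1\tau\sum_{k\le\ell}e^{-k/\tau}E_k\Big).
\]
We have $\Lambda^k\le Ke^{-k/\tau+C_1\eps k}$. Whether $n=\ell$ or $n=\tau$, this gives $\bar\Lambda_\ell\le eK$. In both cases we also have $e^{k/(2n)}\le\sqrt e\,e^{k/(2\tau)}$ for $k\le\ell$. Thus $E_k\le C\eps nb\,e^{k/(2\tau)}$, and
\[
\|\hat P_t-P_t\|_2\le C(\delta'+\eps nb).
\]
Choose $\delta'=c\delta$ and $b=c\delta/(\eps n)$. By Lemma \ref{lem:one}, the displacements have weight $C\max_sA_s$. The expected cost is therefore at most $C\ell+CA_{t'}\delta^{-p}+C(\eps n)^p\max_sA_s\,\delta^{-p}$.
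\end{proof}

The last term of \eqref{eq:rec} accounts for all the recursive calls inside the block. It is small when $\eps n$ is small, however many stages the block contains.

\subsection{The algorithm and its complexity}

Let $c_0=\min\{1/C_1,(2C_2)^{-1/p}\}$. Define the block length $\ell_0$ and the effective budget $R$ by
\begin{equation}\label{eq:R}
(\ell_0,R)=\begin{cases}(T,\,0)&\text{if }\eps\tau\le c_0,\\ \big(\max\{1,\lfloor c_0/\eps\rfloor\},\ \eps T\big)&\text{otherwise.}\end{cases}
\end{equation}

\begin{Algorithm}[Estimate of $Z_t(x)$ with accuracy $\delta$]\label{alg}
If $t=T$, return $\nabla g(x)$. If $\eps>c_0$, use Lemma \ref{lem:one}. Otherwise, let $t'$ be the smallest of the dates $T,T-\ell_0,T-2\ell_0,\dots$ that exceeds $t$. Return the average of $O(\delta^{-2})$ random-level samples of $P_t$, as in Lemma \ref{lem:calc}(ii). A sample at a prescribed accuracy is computed as follows.
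\begin{enumerate}
\item Simulate the worst-case chain from $t$ to $t'$ by Lemma \ref{lem:path}. When a displacement $v_s$ is requested, compute it by Lemma \ref{lem:one}, which calls this algorithm at date $s+1$.
\item Call this algorithm at date $t'$ and at the final state.
\item Run the adjoint recursion \eqref{eq:adj} back to date $t$.
\end{enumerate}
\end{Algorithm}

Every recursive call is made at a later date, so the algorithm terminates.

\begin{Theorem}\label{thm:main}
Let Assumptions \ref{as:data} and \ref{as:stable} hold, and let $p>2$. For every $\theta\in\Theta$ and $\delta\in(0,1]$, the gradient $\nabla J(\theta)$ and the robust correction $J(\theta)-J^0(\theta)$ can be estimated with root-mean-square error at most $\delta$ at expected cost at most
\[
\mathcal C\,\delta^{-p},\qquad\mathcal C=C\,T\,N^{2p}\,e^{CR},
\]
where $N=T/\tau$, $R$ is given by \eqref{eq:R}, and $C$ depends only on $K$ and $p$. In particular:
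\begin{itemize}
\item[(i)] if $\tau=T$, the cost is at most $CTe^{C\eps T}\delta^{-p}$;
\item[(ii)] if $\eps\le c_0/\tau$, the cost is at most $CT^{2p+1}\delta^{-p}$.
\end{itemize}
\end{Theorem}

\begin{proof}
\emph{Step 1: weights of the $Z_t$.} Let $A_t$ be the weight achieved by Algorithm \ref{alg}, with $A_T\le C$. Suppose first that $\eps\le c_0$. Inside a block ending at $t'$ we have $\eps n\le c_0$, so \eqref{eq:rec} gives
\[
A_t\le C_2(T+A_{t'})+\tfrac12\max_{t<s\le t'}A_s .
\]
By backward induction on $t$, we obtain $A_t\le2C_2(T+A_{t'})$ throughout the block. There are at most $1+2R/c_0$ blocks. If $\eps>c_0$, Lemma \ref{lem:one} gives $A_t\le CA_{t+1}$, and $T\le R/c_0$. In both cases all the $Z_t$, and hence all the $v_t$, have weight $A\le CTe^{CR}$. We also note that
\begin{equation}\label{eq:Lam}
\bar\Lambda_T\le Ke^{C_1R},\qquad\eps T\le CNe^{R}.
\end{equation}

\emph{Step 2: the gradient.} Let $\varphi$ be $\tau$ times the $t$-th integrand of \eqref{eq:J}, viewed as a function of $t$, $X_0$ and the noise. It is bounded by $C$, and $\nabla J(\theta)=N\,\E\varphi$ when $t$ is uniform on $\{0,\dots,T-1\}$. It is a $C$-Lipschitz function of $X_t$, $X_{t+1}$ and $Z_{t+1}(X_{t+1})$. To evaluate it with accuracy $\delta$, use Lemma \ref{lem:path} with $n=T$ and $b=c\delta/(\eps T\bar\Lambda_T)$, followed by one call to $Z_{t+1}$. Thus $\varphi$ has weight
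\[
C\big(T+A+A(\eps T\bar\Lambda_T)^p\big)\le CTN^pe^{CR}.
\]
Now apply Lemma \ref{lem:calc}(ii) with accuracy $\delta/N$.

\emph{Step 3: the value.} Let $U$ be uniform on $[0,1]$. By Lemma \ref{lem:sel}(ii) and the fundamental theorem of calculus,
\[
V_t^\theta(x)=\E H_t^\theta(x,\eta,\Phi_t)+\eps\,\E\langle v_t,q(\xi,Uv_t)\rangle .
\]
Iterating gives $J-J^0=\eps T\,\E\langle v_t,q(\xi_t,Uv_t)\rangle$, where $t$ is uniform and the state at date $t$ follows the nominal chain. By Lemma \ref{lem:calc}, this expectation has weight $C(T+A)$. We estimate it with accuracy $\delta/(\eps T)$ and use \eqref{eq:Lam}.
\end{proof}

\begin{Remark}
The nominal pathwise estimator costs $O(T\delta^{-2})$ when $\tau=T$. For bounded $\eps T$, robustness therefore costs a constant factor and an arbitrarily small power of $1/\delta$. The exponent cannot be lowered below $2$, since estimating a mean from samples is a special case. Our constants diverge as $p\downarrow2$ and have not been optimized.
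\end{Remark}

\subsection{Consequences for policy optimization}

\begin{Corollary}\label{cor:unbiased}
Let $u\in(1,2)$ and $2<p<u/(u-1)$. There is an estimator $\hat g$ with $\E\hat g=\nabla J(\theta)$ and $\E|\hat g|^u\le C'N^u$, whose expected cost is at most $C'\mathcal C$. Here $C'$ depends only on $K$, $p$ and $u$.
\end{Corollary}

\begin{proof}
Choose $p'\in(p,u/(u-1))$. For $j\ge0$, let $\hat g_j$ be the estimate of Theorem \ref{thm:main} with accuracy $2^{-j}$, and put $\hat g_{-1}=0$. Draw $j$ with probability $\rho_j$ proportional to $2^{-p'j}$, and return $(\hat g_j-\hat g_{j-1})/\rho_j$. The telescoping series converges absolutely in $L^1$, so the estimator is unbiased. The cost bound holds because $p'>p$. Since $|\nabla J|\le CN$, the $u$-th moment is at most a constant multiple of $N^u+\sum_j2^{j(p'(u-1)-u)}$, and this series converges.
\end{proof}

When $\tau=T$ and $\eps T$ is bounded, one unbiased sample of the robust gradient thus costs as much as a bounded number of nominal trajectories.

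By Proposition \ref{prop:grad}(iii) and \eqref{eq:Lam}, $\nabla J$ is $L$-Lipschitz with $L=CN^3e^{CR}$. We measure stationarity by the gradient mapping $\mathcal G(\theta)=L\big(\Pi_\Theta(\theta+\nabla J(\theta)/L)-\theta\big)$.

\begin{Corollary}\label{cor:ascent}
Let $\delta\in(0,1]$, $\theta_0\in\Theta$, and let $B_J>0$ be an upper bound for $\max_\Theta J-J(\theta_0)$. Projected gradient ascent returns $\hat\theta$ with $\E|\mathcal G(\hat\theta)|^2\le\delta^2$ at expected cost at most $C(1+B_J)\,TN^{2p+3}e^{CR}\delta^{-2-p}$.
\end{Corollary}

\begin{proof}
The argument is standard \cite{GLZ}. Let $\theta_{k+1}=\Pi_\Theta(\theta_k+\hat g_k/L)$, where the error $\epsilon_k=\hat g_k-\nabla J(\theta_k)$ satisfies $\|\epsilon_k\|_2\le\delta/5$. Put $\hat{\mathcal G}_k=L(\theta_{k+1}-\theta_k)$. The projection satisfies $\langle\hat g_k,\hat{\mathcal G}_k\rangle\ge|\hat{\mathcal G}_k|^2$ and $|\hat{\mathcal G}_k-\mathcal G(\theta_k)|\le|\epsilon_k|$. Smoothness then gives
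\[
L\big(J(\theta_{k+1})-J(\theta_k)\big)\ge\tfrac14|\hat{\mathcal G}_k|^2-|\epsilon_k|^2 .
\]
The average of $\E|\mathcal G(\theta_k)|^2$ over $k<n$ is therefore at most $8LB_J/n+\frac25\delta^2$. Take $n=\lceil16LB_J/\delta^2\rceil$ and return a uniformly chosen iterate.
\end{proof}

Softmax policies on finite action sets have no smooth reparametrization. For these, and for other policies given by a density as in \cite{HMPY}, we keep the dimension-free rate but lose the refined dependence on the horizon.

\begin{Proposition}\label{prop:score}
Let the policy have a positive density $\pi_t^\theta(x,a)$ that is $C^1$ in $(\theta,x)$, with score bounded by $K$. Suppose that sampling the policy and evaluating its score, $f$ and $g$ have unit cost. Assume that $f$ and the $V_t$ are bounded by $K$, and that $D_xF_t$, $\nabla_{(x,y)}f$ and $\nabla_{(\theta,x)}V_t$ are bounded by $K$ and $K$-Lipschitz. If Assumption \ref{as:stable} holds with the action $a$ in place of $\eta$, then $J(\theta)$ and $\nabla J(\theta)$ can be estimated with accuracy $\delta\le1$ at expected cost $C^T\delta^{-p}$.
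\end{Proposition}

\begin{proof}
Lemma \ref{lem:sel} and the argument for Proposition \ref{prop:grad}(i) apply to each fixed action. The bound on the score permits differentiation under the policy integral. With $Y=F_t+\eps v_t$,
\[
V_t=\E H_t(Y),\qquad
\nabla_{(\theta,x)}V_t=\E\Big[H_t(Y)\nabla_{(\theta,x)}\log\pi_t^\theta+\big(\nabla_\theta V_{t+1}(Y),\ \nabla_xf+(D_xF_t)^\top\nabla_yH_t(Y)\big)\Big].
\]
The integrands are bounded and $C$-Lipschitz in $v_t$. If $(V_{t+1},\nabla V_{t+1})$ has weight $A$, the proof of Lemma \ref{lem:one} gives weight $CA$ for $v_t$ and then for $(V_t,\nabla V_t)$. We conclude by induction and by averaging over $X_0$.
\end{proof}

\section{Lower bounds}\label{sec:low}

In this section an algorithm may know the whole model except the terminal reward. It learns about $g$ through \emph{queries}, each of which returns $g$ and $\nabla g$ at an adaptively chosen point. We use the classical device of a hidden perturbation \cite{NY}.

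\begin{Lemma}\label{lem:needle}
Let $w$ be random, and suppose that $g_w=g_0$ outside a closed set $S_w$ with $\PP(y\in S_w)\le\beta$ for every $y$. Consider an algorithm whose output is positive with probability at least $2/3$ on $g_0$, and with probability at most $1/3$ on every $g_w$. Its expected number of queries on $g_0$ is at least $1/(3\beta)$.
\end{Lemma}

\begin{proof}
Run the algorithm on $g_0$ and draw $w$ independently. The probability that some query falls in $S_w$ is at most $\beta$ times the expected number of queries. If no query does, the run on $g_w$ with the same randomness is identical. That probability must therefore be at least $1/3$.
\end{proof}

\subsection{Dependence on the radius and the horizon}

Over $T$ stages the adversary can move the state by $\eps T$. We place a loss at this distance, in a direction that is hard to find. Gaussian noise keeps every one-step problem stable.

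\begin{Theorem}\label{thm:lowT}
There are absolute constants $K_0,\eps_0,\delta_0>0$ with the following property. Let $d\ge4$, $\eps\le\eps_0$ and $\eps T\ge16$. There is a family of models, differing only in $g$ and satisfying Assumptions \ref{as:data} and \ref{as:stable} with $K=K_0$ and $\tau=T$, on which each of the tasks
\begin{itemize}
\item[(i)] estimate $\nabla J(0)$ within $\delta_0$,
\item[(ii)] return $\theta$ with $J(\theta)\ge\max_\Theta J-\delta_0$,
\end{itemize}
requires, for success probability $2/3$, a worst-case expected number of queries of at least
\[
\tfrac13\exp\big(\min(d-2,\eps T)/3200\big).
\]
\end{Theorem}

\begin{proof}
\emph{The models.} Put $R=\eps T$, $m=d-2$ and $\rho=5\max(R,\sqrt{Rm})$. Write $x=(x_1,x_2,x')$ with $x'\in\R^m$, and let $\mathbf e_1,\mathbf e_2$ be the first two basis vectors. The action is $a=\theta\in[-1,1]$, and
\[
F_t=x+\frac aT\,\mathbf e_2+\sqrt\eps\,\xi,\qquad f=\frac a{32T},
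\]
with $\xi$ standard Gaussian. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a unit vector $w\in\R^m$, set
\[
g_0(x)=x_1,\qquad g_w(x)=x_1-6R\,\chi\Big(\frac{x_2}R\Big)\,\chi\Big(\frac{4\langle w,x'\rangle}R-1\Big)\,\chi\Big(2-\frac{|x'|}\rho\Big).
\]
The gradients and Hessians of these functions are bounded by an absolute constant, and their derivative in $x_1$ equals $1$. Also $\eps+1/T\le2\eps$. For $\eps_0$ small, Theorem \ref{thm:suff}(b) applies with $\sigma^2=\eps$ and $\mathbf e=\mathbf e_1$. Both assumptions therefore hold with an absolute constant $K_0$.

\emph{Effect of the hidden loss.} Let $W(s)$ be the value $V_0^\theta(s\mathbf e_2)$ for $g_w$ at $\theta=0$. By rotation invariance, it does not depend on $w$. The constant displacement $\eps(0,0,w)$ is feasible. From $s=7R$ it leads to $X_T=(0,7R,Rw)+\sqrt R\,\bar\xi$ with $\bar\xi$ standard Gaussian. By Markov's inequality for second moments, the three events
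\[
X_{T,2}\ge R,\qquad\langle w,X_T'\rangle\ge R/2,\qquad|X_T'|\le\rho
\]
fail with probabilities at most $1/(36R)$, $4/R$ and $1/16$. They hold together with probability at least $1/2$, so $W(7R)\le-3R$.

Along the worst-case chain, the total displacement $\eps\sum_tv_t$ has $L^2$ norm at most $R$. From $s=-5R$ we thus have $\E X_{T,1}\ge-R$ and $\PP(X_{T,2}>0)\le(R+\sqrt R)^2/(25R^2)\le4/25$. Hence $W(-5R)\ge-2R$.

By the mean value theorem, $W'(s_0)\le-1/12$ for some $s_0$. Since $W'$ is $K_0$-Lipschitz, $W'\le-1/16$ within distance $\bar\theta=1/(48K_0)$ of $s_0$. Take $X_0=s_0\mathbf e_2$ and $\Theta=[-\bar\theta,\bar\theta]$. The action only translates the state. For $g_w$ this gives $J(\theta)=W(s_0+\theta)+\theta/32$, so that $J'\le-1/32$ on $\Theta$. For $g_0$ we have $J'=1/32$. With $\delta_0=\bar\theta/64$, a correct answer to either task is positive for $g_0$ and negative for every $g_w$.

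\emph{Counting queries.} The functions $g_w$ and $g_0$ agree outside $S_w=\{\langle w,x'\rangle\ge R/4,\ |x'|\le2\rho\}$. Let $w$ be uniform on the sphere. By Lemma \ref{lem:cap}, a fixed point lies in $S_w$ with probability at most
\[
\exp\big(-mR^2/(128\rho^2)\big)=\exp\big(-\min(m,R)/3200\big).
\]
Lemma \ref{lem:needle} completes the proof.
\end{proof}

Fix $K=K_0$, $\tau=T$ and a small constant accuracy, and let $d\ge\eps T+2$. In the range of Theorem \ref{thm:lowT}, the optimal cost of estimating the gradient lies between $\frac13e^{c\eps T}$ and $CTe^{C\eps T}$. It is polynomial in $T$ if and only if $\eps T=O(\log T)$.

\subsection{The stability threshold}

\begin{Theorem}\label{thm:lowd}
Let $\varsigma\in(0,1)$ and $d\ge3$. There is a family of models with $T=1$ and $\eps=1$, differing only in $g$, with the following properties. Assumptions \ref{as:data} and \ref{as:stable}(i) hold with an absolute constant $K$, and the dual maximizers satisfy $2\lambda^*\ge(1-\varsigma)\kappa$. At $\theta=0$ the dual and transport optimizers are unique and $J$ is differentiable. Estimating $\nabla J(0)$ within $1/2$, with probability $2/3$, requires at least $\frac13e^{(d-1)/4}$ expected queries in the worst case.
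\end{Theorem}

\begin{proof}
Take $a=\theta\in\R$, $F_0=a\mathbf e_1$ and $f=0$. Let $\phi(y)=(1-4|y|^2)_+^2$ and $h\in(0,1)$. For $w=(1,w')/\sqrt2$, with $w'$ a unit vector of $\R^{d-1}$, set
\[
g_0(y)=-\tfrac12|y|^2+\tfrac12(|y|-2)_+^2-\tfrac h2\,\phi(y+\mathbf e_1),\qquad g_w(y)=g_0(y)-h\,\phi(y-w).
\]
These functions have uniformly bounded and Lipschitz gradients, and Assumption \ref{as:stable}(i) holds with $\kappa=1+O(h)$. The two bumps have disjoint supports inside $\{|y|\le2\}$. Hence $g(y)+\frac12|y|^2$ is coercive and has a unique minimizer $y^*$, equal to $-\mathbf e_1$ for $g_0$ and to $w$ for $g_w$. In both cases $|y^*|=1$ and $\nabla g(y^*)=-y^*$.

Let $D_\theta$ be the dual objective. Choosing $y=y^*$ in \eqref{eq:dual} gives $D_0(\lambda)\le g(y^*)$, with equality at $\lambda=1/2$. Equality requires $\nabla g(y^*)+2\lambda y^*=0$, so $1/2$ is the only maximizer. By continuity and concavity, the maximizers of $D_\theta$ tend to $1/2$ as $\theta\to0$. The convergence is uniform in $w$, by rotation invariance. For $h$ small and $\Theta$ a small interval around $0$, we obtain $2\lambda^*\ge(1-\varsigma)\kappa$ on $\Theta$.

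Weak duality and the feasible displacement $y^*$ give
\[
D_\theta(1/2)\le J(\theta)\le g(y^*+\theta\mathbf e_1),
\]
with equality at $\theta=0$. Both bounds have derivative $-y_1^*$ there; for the lower bound this is the envelope theorem. Thus $J'(0)=1$ for $g_0$, and $J'(0)=-1/\sqrt2$ for $g_w$.

If $y=(y_1,y')$ satisfies $|y-w|\le1/2$, the angle between $y'$ and $w'$ is at most $\pi/4$. For uniform $w'$, this has probability at most $e^{-(d-1)/4}$ by Lemma \ref{lem:cap}. We conclude by Lemma \ref{lem:needle}.
\end{proof}

\begin{Remark}
Uniqueness of the optimizers, on which the vector gradient formula of \cite{HMPY} rests, is therefore not enough to make the gradient computable in high dimension. We do not treat other Wasserstein orders or state constraints, and Corollary \ref{cor:ascent} gives stationarity only. It remains open whether the bound $C^T$ of Proposition \ref{prop:score} can be replaced by a bound exponential only in $\eps T$.
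\end{Remark}

\appendix

\section{Some useful results}

\begin{Lemma}[{\cite[Lemma 2.2]{Ball}}]\label{lem:cap}
If $w$ is uniform on the unit sphere of $\R^m$, $z$ is a unit vector and $0\le s<1$, then $\PP(\langle w,z\rangle\ge s)\le e^{-ms^2/2}$.
\end{Lemma}

\begin{Lemma}\label{lem:gauss}
If $\varphi$ is a bounded measurable vector-valued function, $s>0$ and $\xi$ is standard Gaussian, then $x\mapsto\E\varphi(x+s\xi)$ is Lipschitz with constant $\sup|\varphi|/s$.
\end{Lemma}

\begin{proof}
The derivative of the density of $x+s\xi$ along a unit vector has $L^1$ norm $\E|\xi_1|/s\le1/s$.
\end{proof}

\section{Proof of Theorem \ref{thm:suff}}\label{app:suff}

Fix $\theta$, and let $m=1/(2K)$. We show by backward induction that $Z_t$ exists, satisfies \eqref{eq:Z}, and has $\kappa_t:=\Lip(Z_t)\le\bar\kappa$. The constant $\bar\kappa\ge K$ is chosen below and depends only on $K$. The constants $C$ in this proof do not depend on $\bar\kappa$. The constant $c$ of the statement is chosen last, small in terms of $K$ and $\bar\kappa$. In particular, with $\kappa=\bar\kappa+K$, we may assume $\eps\kappa\le m/4$.

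\paragraph{The multiplier.}
Suppose that the induction hypothesis holds after date $t$, so that $\nabla_yH_t^\theta$ is $\kappa$-Lipschitz in $y$. We claim that
\begin{equation}\label{eq:nondeg}
\|q(\cdot,0)\|_2\ge m\qquad\text{for all }x,\eta .
\end{equation}
In case (a), compare \eqref{eq:Z} with its nominal version. For $s>t$ this gives
\[
\sup|Z_s-Z_s^0|\le\gamma\sup|Z_{s+1}-Z_{s+1}^0|+C\eps\bar\kappa .
\]
Hence $\sup|Z_{t+1}-Z_{t+1}^0|\le C\eps\tau\bar\kappa\le m$, and \eqref{eq:nondeg} follows from the nominal condition. In case (b), $\nabla_yH_t^\theta$ is an expectation of vectors $\nabla_yr_t+P_{t+1}$, so its component along $\mathbf e$ is at least $1/K$.

For $\mu>\eps\kappa$, the zero $v^\mu$ is well defined and continuous in $\mu$. From $|q(\xi,v)-q(\xi,0)|\le\eps\kappa|v|$ we get
\[
\frac{m}{\mu+\eps\kappa}\le\|v^\mu\|_2\le\frac M\mu .
\]
There is thus $\mu^*\ge m-\eps\kappa\ge\eps\kappa+m/2$ with $\|v^{\mu^*}\|_2=1$. The point $\lambda^*=\mu^*/(2\eps)$ is a critical point of the concave function $D$, hence a maximizer. This proves Assumption \ref{as:stable}(ii) at date $t$, with $4K$ in place of $K$.

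Since $q$ is $(m/4)$-Lipschitz in $v$, Lemma \ref{lem:sel} applies at date $t$ with constants independent of $\bar\kappa$. The proof of Proposition \ref{prop:grad}(i), at fixed $\theta$, then gives \eqref{eq:Z}. Replacing $x$ by $x'$ changes $q$ by at most $C\bar\kappa|x-x'|$, so
\begin{equation}\label{eq:apriori}
|v_t|\le C,\qquad\Lip_x(\mu^*)\le C\bar\kappa,\qquad\Lip_x(\Psi_t)\le\gamma+C\eps\bar\kappa .
\end{equation}
It remains to show that $\kappa_t\le\bar\kappa$.

\paragraph{Curvature in case (a).}
For $\eps\tau$ small, \eqref{eq:apriori} gives $\Lip_x(\Psi_s)\le\gamma e^{1/\tau}$ for $s\ge t$. By \eqref{eq:Z},
\[
\kappa_s\le\gamma^2e^{1/\tau}\kappa_{s+1}+C/\tau .
\]
Since $(\gamma^2e^{1/\tau})^k\le K^2e^{-k/\tau}$ and $\kappa_T\le K$, we obtain $\kappa_t\le C$. We take $\bar\kappa$ equal to this constant.

\paragraph{Curvature in case (b).}
Put $\zeta=\eps+1/T$. We may assume $\zeta\bar\kappa^2\le1$. Let $\mathsf S\varphi(x)=\E\varphi(x+\sigma\xi)$ and $\mathcal R_t=Z_t-\mathsf SZ_{t+1}$. We first show that
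\begin{equation}\label{eq:rem}
\sup|\mathcal R_t|\le C\zeta\bar\kappa,\qquad\Lip(\mathcal R_t)\le C .
\end{equation}
For $z\in\R^d$, let $\tilde v(z;x,\eta)$ be the zero of $v\mapsto\mu^*(x,\eta)v+\nabla_yH_t^\theta(x,\eta,z+B_t+\eps v)$. It is bounded by $C$. By strong monotonicity and \eqref{eq:apriori}, it is $C\bar\kappa$-Lipschitz in $x$ for fixed $z$. Set
\[
\varphi(z;x,\eta)=Z_{t+1}(z+B_t+\eps\tilde v)-Z_{t+1}(z).
\]
Then $|\varphi|\le C\zeta\bar\kappa$, and $\varphi$ is $C\zeta\bar\kappa^2$-Lipschitz in $x$ for fixed $z$. By \eqref{eq:Z},
\[
\mathcal R_t(x)=\E\varphi(x+\sigma\xi;x,\eta)+\E\big[\nabla_xr_t+(D_x\Phi_t)^\top\nabla_yr_t+(D_xB_t)^\top Z_{t+1}(\Psi_t)\big].
\]
The second term is bounded by $C\zeta$ and is $C\zeta\bar\kappa$-Lipschitz. By Lemma \ref{lem:gauss}, the first has Lipschitz constant at most $C\zeta\bar\kappa^2+C\zeta\bar\kappa/\sigma$. Since $\zeta/\sigma\le\sqrt{K\zeta}$, this proves \eqref{eq:rem}. The same bounds hold at all later dates.

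For $1\le k\le T-t$ we have $Z_t=\mathsf S^kZ_{t+k}+\sum_{j<k}\mathsf S^j\mathcal R_{t+j}$. Lemma \ref{lem:gauss} and \eqref{eq:rem} give
\[
\kappa_t\le\Lip(\mathsf S^kZ_{t+k})+C+\sum_{j=1}^{k-1}\frac{C\zeta\bar\kappa}{\sigma\sqrt j}\le\Lip(\mathsf S^kZ_{t+k})+C+\frac{C_3\zeta\bar\kappa\sqrt{k-1}}{\sigma},
\]
with $C_3\le C$. Let $k_0=\lceil\sigma^2/(2C_3\zeta)^2\rceil$ and $k=\min(k_0,T-t)$. The last term is then at most $\bar\kappa/2$. If $k=T-t$, the first term is at most $\Lip(\nabla g)\le K$. If $k=k_0$, it is at most
\[
\frac{M}{\sigma\sqrt{k_0}}\le\frac{2C_3M\zeta}{\sigma^2}\le2C_3MK .
\]
In both cases $\kappa_t\le C+\bar\kappa/2$. Choosing $\bar\kappa=2C$ closes the induction. \qed

\end{document}
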